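\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\Jk}{\mathcal{J}_{(k)}}
\newcommand{\Rkj}{R_{(k)|(j)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}
\onecolumn
\title{Transmission and Storage Rates for Drift-Free Lossy Sequential Massive Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Sequential Massive Random Access (SMRA), clients walk through a graph of correlated sources, and each step is served with bits cut from a precomputed stream. A lossy SMRA code is drift-free if what a client holds after a request does not depend on its route. This paper determines, up to absolute constants, the worst-case rate of such codes when neighboring sources are close. Let i.i.d.\ real sources be reproduced with mean squared error $D$, and let neighbors differ by at most $\eps D$ in mean square, with $\eps$ small. We show that transmission and storage rates of order $\sqrt{\eps\ln(1/\eps)}$, apart from the cost of entering the graph, are achievable for all finite-variance sources and all graphs. We then give Gaussian sources on a high-dimensional graph for which this order is necessary, even with joint encoding and unlimited storage, unless the client's memory grows linearly with the dimension. Since a transmission rate of order $\sqrt\eps$ suffices when drift is allowed, removing drift can cost an unbounded factor. The converse rests on a new entropy inequality, which also gives the sharp order of stability in the G\'acs--K\"orner theorem for Gaussian pairs: finite-valued functions $U$ and $V$ of two standard Gaussian vectors with correlation $1-\eps$ satisfy $H(U|V)+H(V|U)\ge c\sqrt{\eps\ln(1/\eps)}\,H(U)$ in every dimension.
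\end{abstract}

\begin{IEEEkeywords}
Massive Random Access, Lossy Source Coding, Drift, Vector Quantization, Common Information.
\end{IEEEkeywords}

\section{Introduction}

A user of a multiview video or of a sensor archive looks at a small part of the data, one item after another, in an order that the server cannot foresee. Consecutive items are often much closer to each other than to their own compressed versions. Almost everything needed to display the next item is then already at the client, and a step should cost very few bits.

Dupraz, Maugey, Roumy and Kieffer~\cite{smra} formalized this situation as \emph{Sequential Massive Random Access} (SMRA). They showed that in the lossless case one stream per source serves each possible predecessor at the corresponding conditional entropy. They also identified the difficulty of the lossy case. The side information is now a reconstruction, which depends on the previous reconstruction, and so on along the whole route. We call this dependence \emph{drift}. Their lossy analysis~\cite[Sec.~VI]{smra}, and its sequel~\cite{dcc}, list all distorted versions of all predecessors and postulate a Gaussian model for them.

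Video systems deal with the difficulty by forbidding drift. Switching frames~\cite{sp} and merge frames~\cite{merge} force all routes to end in the same picture, so that the lossless theory applies to the quantized data. The rate of a step is then the conditional entropy of one quantized source given another. This raises the question studied here. If two sources are very close, how close in conditional entropy can their quantized versions be, when the same versions must serve on every edge of the graph?

\subsection{Overview of the main contributions}
Throughout, the sources are i.i.d.\ over letters, the target mean squared error is $D$, and neighbors differ by at most $\eps D$ in mean square, with $\eps$ small. Put
\begin{equation}
\Psi(\eps)=\sqrt{\eps\ln(1/\eps)}.
\end{equation}
\begin{enumerate}
\item \emph{The rate of drift-free SMRA:} Section~\ref{sec:main} shows that the worst-case rate per step is $\Theta(\Psi(\eps))$ when the client's memory is bounded independently of the database. The upper bound holds for all finite-variance sources and all graphs. The lower bound holds for one family of high-dimensional Gaussian instances, and it covers encoders that choose all reconstructions jointly.
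\item \emph{An entropy inequality on Gaussian space:} Section~\ref{sec:ineq} proves the inequality behind the converse. Its constant does not depend on the block length, and it assumes nothing about the shape of the quantization cells.
\item \emph{Two consequences:} Section~\ref{sec:cons} shows that $\Psi(\eps)$ is already the optimal order for two separately quantized Gaussian sources. It also shows that a code with drift attains rate $O(\sqrt\eps)$ on every route. The logarithm in $\Psi$ therefore separates the two kinds of codes.
\end{enumerate}
The upper and lower bounds match in order. We do not determine the best constants.

\subsection{Related problems}
In coding with common reconstruction~\cite{steinberg}, the encoder must be able to reproduce the decoder's output, but the side information is a given source. Here each reconstruction is also the side information of the next step. Scalar quantization followed by Slepian--Wolf coding is within a constant number of bits per letter of the optimum for separate encoders~\cite{reani}. Such additive guarantees say nothing when the rate tends to zero.

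G\'acs and K\"orner~\cite{gk} and Witsenhausen~\cite{wits} showed that correlation alone does not let two parties extract a common description. How much two separate descriptions can share is the question behind hypothesis testing with two-sided compression~\cite{han}, distributed clustering~\cite{ppm} and the double-sided information bottleneck~\cite{dos}. To our knowledge, the order of the loss for highly correlated Gaussian sequences had not been determined. Shirani and Pradhan~\cite{shirani} observed that short quantizers can outperform long ones in distributed coding because they preserve correlation. Our scheme uses this effect.

Our quantizer is the random ball partition of Charikar \emph{et al.}~\cite{ccggp}, a relative of the spherical cubes of~\cite{korw}. These works, like Borell's inequality~\cite{borell}, concern the probability that two close points fall in different cells. For long codes of positive rate this probability tends to one, and we need to control an entropy instead. The converse uses three known tools: the relation between information and estimation~\cite{gsv}, read as in stochastic localization~\cite{em}; spherical means~\cite{daixu}; and the principle of coarse differentiation, by which the triangle inequality along a line is nearly tight at most scales (see, \emph{e.g.},~\cite{lr}).

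\subsection{Notations}
As in~\cite{smra}, $X_{(k)}$ is the $k$-th source and $\Xv^n_{(k)}$ is a block of $n$ of its letters. Entropies and rates are in nats. We write $|x|$ for the Euclidean norm of a vector and $|A|$ for the size of a set. The minimum mean squared error, summed over coordinates, is denoted $\mmse$. The letters $c$ and $C$ and the symbols $O(\cdot)$ and $\Theta(\cdot)$ involve only positive absolute constants, which may change from line to line.

\section{Drift-free Sequential Massive Random Access problem}

\subsection{Graph-based definition of the framework}
There are $L$ real sources. The vectors $(X_{(1),i},\dots,X_{(L),i})$ are i.i.d.\ over $i$, with an arbitrary joint law having finite second moments. A directed graph on $\{1,\dots,L\}$ lists the allowed steps, and $\Jk$ is the set of predecessors of $k$.

\begin{definition}[Close sources]
The sources are \emph{$(\eps,D)$-close} on the graph if $\E(X_{(k)}-X_{(j)})^2\le\eps D$ for all $k$ and all $j\in\Jk$.
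\end{definition}

In free-viewpoint television, the vertices are views and the edges join neighboring views. A small $\eps$ means that moving to the next view changes the picture by much less than the coding noise.

\subsection{Coding scheme definition}
As in the main model of~\cite{smra}, the client remembers only its last request. We let it keep an arbitrary finite state, from which the picture is computed.

\begin{definition}[Drift-free SMRA code]\label{def:code}
A drift-free code of length $n$, with memory rate $B$, storage rates $S_{(k)}$ and transmission rates $\Rkj$, has the following parts for each $k$:
\begin{itemize}
\item a \emph{state} $W_{(k)}$, which is a function of all $L$ source blocks taking at most $e^{nB}$ values, and a reconstruction $\hat\Xv^n_{(k)}$, which is a function of $W_{(k)}$;
\item an \emph{offline encoder}, which maps all $L$ source blocks to a string of at most $nS_{(k)}/\ln2$ bits;
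\item for each $j\in\Jk$, an \emph{online extractor}, which sends the bits in a fixed set of at most $n\Rkj/\ln2$ positions of this string;
\item for each $j\in\Jk$, a \emph{decoder}, which estimates $W_{(k)}$ from these bits and from $W_{(j)}$.
\end{itemize}
\end{definition}

\begin{definition}[Achievable rates]
The rates $(B,S_{(k)},\Rkj)$ are \emph{achievable at distortion $D$} if there is a sequence of such codes, with $n\to\infty$, in which the error probability of every decoder tends to $0$ and $\limsup_n\frac1n\E|\Xv^n_{(k)}-\hat\Xv^n_{(k)}|^2\le D$ for every $k$.
\end{definition}

A client enters the graph by downloading a state. This initial download and the storage of each entry state cost at most $B$, and they are not counted in $\Rkj$ or $S_{(k)}$. Some bound on $B$ is needed, since otherwise every state could describe the whole database and all steps would be free.

\section{Revisiting state of the art results in the drift-free framework}\label{sec:soa}

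\subsection{Quantization followed by lossless SMRA}
We use the following result of~\cite[Sec.~IV-A]{smra}. For finitely many discrete i.i.d.\ sources $U_{(k)}$ of finite entropy, there are offline encoders, extractors and decoders that recover $\mathbf U^n_{(k)}$ from $\mathbf U^n_{(j)}$, for all $j\in\Jk$ and with vanishing error probability, whenever
\begin{equation}\label{eq:lossless}
\Rkj>H(U_{(k)}|U_{(j)}),\qquad S_{(k)}>\max_{j\in\Jk}H(U_{(k)}|U_{(j)}).
\end{equation}
It remains to choose the quantizers. The usual long random codebooks do poorly. For Gaussian sources of variance $\sigma^2$ and test channels that add independent Gaussian noises of variance $\nu$, they give the rate $I(X_{(k)};U_{(k)}|U_{(j)})$. This tends to $\frac12\ln(1+\sigma^2/(\sigma^2+\nu))>0$ as $\eps\to0$. Scalar quantization does better and gives $O(\sqrt\eps\ln(1/\eps))$, which is the case $b=1$ of~\eqref{eq:step} below.

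\subsection{Converse bounds}
Let $U$ and $V$ be finite-valued functions of two standard Gaussian blocks with correlation $1-\eps$. The strong data processing inequality~\cite{ec,agkn} gives $I(U;V)\le(1-\eps)^2H(U)$, hence $H(U|V)\ge\eps H(U)$. One can also rotate a Gaussian block into an independent copy in $O(1/\sqrt\eps)$ steps, as in~\cite{ko}, and add up the conditional entropies. This gives $H(U|V)+H(V|U)\ge c\sqrt\eps\,H(U)$. The same order is achievable with drift, so this argument cannot distinguish the two kinds of codes. We show next that neither $\sqrt\eps$ nor $\sqrt\eps\ln(1/\eps)$ is the answer.

\section{Optimal transmission and storage rates for drift-free SMRA}\label{sec:main}

\begin{theorem}\label{th:main}
There are absolute constants $c,\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $D>0$.

(i) For all $(\eps,D)$-close sources with $\E X_{(k)}^2\le\sigma^2$, on any graph, the rates
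\begin{equation}
\Rkj=S_{(k)}=17\,\Psi(\eps),\qquad B=2\ln\bigl(2+\sigma/\sqrt D\bigr)+1
\end{equation}
are achievable at distortion $D$. Each state can be taken to depend on its own source only.

(ii) For every integer $N\ge5/\sqrt\eps$ there is a finite graph with $(\eps,D)$-close jointly Gaussian sources of variance $2D$, for which all rates achievable at distortion $D$ satisfy
\begin{equation}
\max\Bigl\{\max_{k}\max_{j\in\Jk}\Rkj,\ \frac{2B}{N}\Bigr\}\ge c\,\Psi(\eps).
\end{equation}
\end{theorem}

\textit{Remark:} For any fixed $B$, a large enough $N$ in (ii) forces a transmission rate of at least $c\Psi(\eps)$. The same bound holds for the largest storage rate, because the transmitted bits are stored bits. The proof uses only the length of the messages, so a server that re-encodes obeys the transmission bound too.

\begin{IEEEproof}
\textbf{Achievability.} Assume $\eps\le1/4$.

\emph{Random code generation.} Cut each source into sub-blocks of length $b$ and put $\lambda=\sqrt{bD}$. Draw a Poisson process of unit intensity on $\RR^b\times[0,\infty)$, and regard its points as centers with arrival times. Let $q(x)$ be the earliest center in the ball $\mathcal B_x$ of radius $\lambda$ around $x$. Almost surely $q$ is defined everywhere, and $|x-q(x)|^2\le bD$. In any fixed ball, the centers listed by arrival time are i.i.d.\ uniform.

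\emph{Probability of a change.} Fix $x$ and $x'$. We have $q(x)\ne q(x')$ exactly when the first center in $\mathcal B_x\cup\mathcal B_{x'}$ misses the intersection. Let $\omega_b$ be the volume of the unit ball. The set $\mathcal B_x\setminus\mathcal B_{x'}$ has volume at most $|x-x'|\,\omega_{b-1}\lambda^{b-1}$, and $\omega_{b-1}/\omega_b\le\sqrt b$. Hence
\begin{equation}\label{eq:change}
\mathbb P\bigl(q(x)\ne q(x')\bigr)\le 2|x-x'|/\sqrt D .
\end{equation}

\emph{Description of a change.} Let $\kappa=\lceil|x-x'|/\lambda\rceil$. Put $\Gamma=\kappa$ if $q(x)\ne q(x')$, and $\Gamma=0$ otherwise. Then $\E\Gamma\le2|x-x'|/\sqrt D$. For $\kappa\le1$ this is~\eqref{eq:change}, and for $\kappa\ge2$ it follows from $\kappa\le2|x-x'|/\lambda$.

When $\Gamma\ge1$, describe $q(x)$ by its rank, in order of arrival, among the centers within distance $(\kappa+2)\lambda$ of $q(x')$. This is at most its rank in the fixed ball of radius $(\kappa+3)\lambda$ around $x'$. In that ball, we wait for the first center in $\mathcal B_x\cup\mathcal B_{x'}$ and then, if necessary, for the next center in $\mathcal B_x$. Both waiting counts have mean at most $(\kappa+3)^b$, and both are independent of where the first of these centers falls. So the rank has conditional mean at most $2(\kappa+3)^b$ given a change.

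\emph{Rates.} Now let $x$ and $x'$ be the random sub-blocks $\Xv^b_{(k)}$ and $\Xv^b_{(j)}$, with $j\in\Jk$. Then $\E\Gamma\le\tau:=2\sqrt{b\eps}$. Comparison with a geometric law gives
\[
H(\Gamma)\le\tau\ln(1+1/\tau)+\tau\le\tau\ln(1/\eps)+\tau .
\]
A positive integer variable of mean at most $\mu$ has entropy at most $1+\ln\mu$. Given $\Gamma=\kappa\ge1$, the rank therefore has entropy at most $1+\ln2+b\ln(\kappa+3)\le4b\kappa$. Write $H_q$ for entropy at a fixed realization of the Poisson process. Since $q(x')$, $\Gamma$ and the rank determine $q(x)$,
\begin{equation}\label{eq:step}
\frac1b\,\E\,H_q\bigl(q(\Xv^b_{(k)})\,\big|\,q(\Xv^b_{(j)})\bigr)\le\frac\tau b\Bigl(\ln\frac1\eps+5b\Bigr)=2\sqrt{\frac\eps b}\,\ln\frac1\eps+10\sqrt{b\eps}.
\end{equation}
The first term pays for locating the changes and the second for describing them. Take $b=\lceil\ln(1/\eps)\rceil\ge2$. The bound is then at most $(2+10\sqrt2)\Psi(\eps)<17\Psi(\eps)$.

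For the memory rate, let $\kappa'=\lceil|x|/\lambda\rceil+1$, so that $\E\kappa'\le2+\sigma/\sqrt D$. Given $x$, the rank of $q(x)$ in the ball of radius $\kappa'\lambda$ around the origin has mean $(\kappa')^b$. Describing $\kappa'$ and this rank gives
\begin{equation}\label{eq:entry}
\frac1b\,\E\,H_q\bigl(q(\Xv^b_{(k)})\bigr)\le\frac2b+\Bigl(1+\frac1b\Bigr)\ln\bigl(2+\sigma/\sqrt D\bigr)<B .
\end{equation}

\emph{Encoding and decoding.} Finitely many entropies appear in~\eqref{eq:step} and~\eqref{eq:entry}, and their mean vector lies in the convex hull of their values. A periodic time-sharing of finitely many fixed quantizers therefore meets all the strict bounds. Treat one period as a letter and apply~\eqref{eq:lossless}. Let $W_{(k)}$ be the quantized block when it is typical, and otherwise a dummy symbol reconstructed as $0$. For large $n$ it takes at most $e^{nB}$ values. The atypical event has vanishing probability. It adds $o(1)$ to the distortion, because $\frac1n|\Xv^n_{(k)}|^2$ is uniformly integrable.

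\textbf{Converse.} We use Theorem~\ref{th:ineq}, which is proved in the next section. Put $\delta=\sqrt{\eps/18}$, so that $N\ge1/\delta$. Choose unit vectors $v_1,\dots,v_L\in\RR^N$ such that every unit vector is within angle $\delta$ of one of them. Join $j$ and $k$ in both directions when $v_j$ and $v_k$ are within angle $3\delta$. Let $X_{(k)}=\sqrt{2D}\,\langle G,v_k\rangle$, with $G$ standard Gaussian in $\RR^N$. These sources are $(\eps,D)$-close. In the notation of Section~\ref{sec:ineq}, $\Xv^n_{(k)}=\sqrt{2D}\,Z_{v_k}$.

Take a sequence of codes with largest transmission rate $R$. For a unit vector $v$, let $W_v=W_{(k)}$, where $v_k$ is nearest to $v$ and ties go to the smallest index. Then $H(W_v)\le nB$. If $v$ and $v'$ are within angle $\delta$, their vertices are equal or adjacent, so Fano's inequality gives $H(W_v|W_{v'})\le nR+o(n)$. Finally, $W_v$ yields an estimate of $Z_v$ with root mean squared error at most $\sqrt{1/2}+\delta+o(1)\le4/5$ per letter. The Gaussian rate-distortion bound gives $I(W_v;Z_v)\ge n\ln(5/4)$. Apply Theorem~\ref{th:ineq}, divide by $n$, and use $\delta\sqrt{\ln(1/\delta)}\ge\Psi(\eps)/6$.
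\end{IEEEproof}

\section{An entropy inequality for descriptions of a Gaussian field}\label{sec:ineq}

Let $\Zv=(Z_1,\dots,Z_N)$ consist of independent standard Gaussian vectors in $\RR^n$, and put $Z_v=\sum_i\langle v,e_i\rangle Z_i$ for $v\in\RR^N$, where $(e_i)$ is the standard basis.

\begin{theorem}\label{th:ineq}
There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $N\ge1/\delta$ and $n\ge1$. For unit vectors $v\in\RR^N$, let $W_v=f(v,\Zv)$, where $f$ is a Borel function with finite range. Suppose that
\[
I(W_v;Z_v)\ge\iota,\qquad H(W_v)\le h,\qquad H(W_v|W_{v'})\le\gamma
\]
for all $v$ and all $v'$ within angle $\delta$ of $v$. Then
\begin{equation}
\max\{\gamma,\,2h/N\}\ge c\,\iota\,\delta\sqrt{\ln(1/\delta)} .
\end{equation}
\end{theorem}

The proof measures how much a set of states reveals about a direction nearly orthogonal to the set. Two nearby states must reveal something about the direction that separates them (Lemma~\ref{lem:ends}). This information can be transferred to a much flatter set with only eight times as many points (Lemma~\ref{lem:flat}). After many transfers the set is too flat to carry it, so it must have been lost on the way. Each loss is paid for by slack in the triangle inequality, and the slack summed over all scales is limited (Lemma~\ref{lem:slack}).

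\subsection{Directional information}
Put $a=\max\{\gamma,2h/N\}/\delta$, and write $W_v=W_{v/|v|}$ for $v\ne0$. Let $\Omega$ be a uniformly distributed orthogonal $N\times N$ matrix, independent of $\Zv$. For finite sets $A,A'$ of nonzero vectors, let $W_{\Omega A}=(W_{\Omega v})_{v\in A}$ and
\[
\Hh(A'|A)=H(W_{\Omega A'}\,|\,W_{\Omega A},\Omega).
\]
For two single points at angle $\theta$, this depends only on $\theta$ and is denoted $\rho(\theta)$. The triangle inequality for conditional entropy, applied along a great circle, gives
\begin{equation}\label{eq:lip}
\rho(0)=0,\qquad|\rho(\theta)-\rho(\theta')|\le a\bigl(|\theta-\theta'|+\delta\bigr).
\end{equation}

Let $\Zv'$ be an independent copy of $\Zv$, and put $\Yv_s=\sqrt s\,\Zv+\Zv'$. Fix $T>0$. We use the identity of Guo, Shamai and Verd\'u~\cite{gsv}: for a square-integrable vector $U$ and a standard Gaussian vector $U'$ independent of $(U,W)$,
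\begin{equation}\label{eq:gsv}
I(U;\sqrt T\,U+U'\,|\,W)=\frac12\int_0^T\mmse(U\,|\,\sqrt s\,U+U',W)\,ds .
\end{equation}
Consider the Hilbert space of $\RR^n$-valued functions $\xi$ of $(s,\Omega,\Zv,\Zv')$ with norm $\|\xi\|^2=\frac12\int_0^T\E|\xi|^2ds$. It contains the residuals
\[
\zeta_z=Z_{\Omega z}-\E[Z_{\Omega z}\,|\,\Omega,\Yv_s],
\]
which are linear in $z\in\RR^N$. Let $\Pi_A$ be the orthogonal projection that takes, for each $s$, the conditional expectation given $(\Omega,\Yv_s,W_{\Omega A})$. The \emph{information of $A$ in the unit direction $z$} is
\[
M(A,z)=\|\Pi_A\zeta_z\|^2 .
\]
Because $\Omega$ is uniform, the quantities $\Hh(A'|A)$ and $\langle\Pi_A\zeta_z,\zeta_{z'}\rangle$ are unchanged when one orthogonal map is applied to all their arguments. In particular, $m=M(\{v\},v)$ does not depend on the unit vector $v$. The conditional expectations are ratios of Gaussian integrals of Borel functions, so they depend measurably on the points involved.

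\begin{lemma}\label{lem:basic}
Let $z$ be a unit vector.
\begin{itemize}
\item[(a)] If $A\subseteq A'$, then $\|(\Pi_{A'}-\Pi_A)\zeta_z\|^2\le\Hh(A'|A)$. For arbitrary $A$ and $A'$, $M(A',z)\le M(A,z)+\Hh(A'|A)$.
\item[(b)] If $z$ is orthogonal to $A$ and $|A|\le N/2$, then $M(A,z)\le|A|\,a\delta$.
\item[(c)] If $z'$ is orthogonal to $A$ and to $z$, then $\langle\Pi_A\zeta_z,\zeta_{z'}\rangle=0$.
\item[(d)] $\liminf_{T\to\infty}m\ge\iota$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Fix $\Omega$ and apply~\eqref{eq:gsv} to $\Zv$, with and without conditioning on $W_{\Omega A}$. Subtracting the two identities and averaging over $\Omega$ gives, for every orthonormal basis $(z_i)$,
\begin{equation}\label{eq:trace}
\sum_{i=1}^NM(A,z_i)=I(W_{\Omega A};\Yv_T\,|\,\Omega).
\end{equation}
When $A$ is enlarged to $A'$, the $i$-th term increases by $\|(\Pi_{A'}-\Pi_A)\zeta_{z_i}\|^2$, and the right side increases by at most $\Hh(A'|A)$. This proves the first claim of (a). The second follows by passing through $A\cup A'$.

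For (b), all unit vectors orthogonal to $A$ give the same value of $M$, and they span at least $N/2$ dimensions. The right side of~\eqref{eq:trace} is at most $|A|h$, so this value is at most $2|A|h/N$. For (c), reflection in the hyperplane orthogonal to $z'$ fixes $A$ and $z$ and changes the sign of the inner product.

For (d), fix $\Omega$ and put $u=\Omega v$. The integrand in $m$ is $\mmse(Z_u|\Yv_s)-\mmse(Z_u|\Yv_s,W_u)$. Replacing $\Yv_s$ by its component $\sqrt sZ_u+Z'_u$ leaves the first term unchanged and cannot decrease the second. By~\eqref{eq:gsv}, $m$ is at least the average over $u$ of $I(W_u;Z_u+Z'_u/\sqrt T)$. Lower semicontinuity of mutual information and Fatou's lemma conclude the proof.
\end{IEEEproof}

\subsection{Flat sets}
A finite set $A$ has \emph{slope $r$ along} the unit vector $z$ if each of its points is a positive multiple of $p+rz$ or $p-rz$, for some unit vector $p\perp z$. We call $p$ the base of that point. Let $F(r,K)$ be the supremum of $M(A,z)$ over all $z$ and all such sets with $|A|\le K$.

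\begin{lemma}\label{lem:ends}
For $\delta\le r\le1/3$ and $K\le N/2$,
\begin{align}
m&\le F(r,2)+2\sqrt{aF(r,2)/r},\label{eq:start}\\
F(r,K)&\le3Kar.\label{eq:end}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $\theta=\arctan r$. Take orthonormal vectors $p,z$, and let $v_\pm=p\cos\theta\pm z\sin\theta$ and $A=\{v_+,v_-\}$. The vector $\xi=\Pi_{\{v_+\}}\zeta_{v_+}-\Pi_{\{v_-\}}\zeta_{v_-}$ lies in the range of $\Pi_A$. By linearity and Lemma~\ref{lem:basic}(c),
\[
\langle\xi,\zeta_z\rangle=m\langle v_+,z\rangle-m\langle v_-,z\rangle=2m\sin\theta .
\]
By Lemma~\ref{lem:basic}(a), $\xi$ is within distance $2\sqrt{\rho(2\theta)}$ of $\Pi_A(\zeta_{v_+}-\zeta_{v_-})=2\sin\theta\,\Pi_A\zeta_z$. The Cauchy--Schwarz inequality gives
\[
2m\sin\theta=\langle\xi,\Pi_A\zeta_z\rangle\le2\sin\theta\,M(A,z)+2\sqrt{\rho(2\theta)M(A,z)} .
\]
Since $\rho(2\theta)\le3ar$ and $\sin^2\theta\ge9r^2/10$, this proves~\eqref{eq:start}.

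For~\eqref{eq:end}, let $A$ have slope $r$ along $z$, with $|A|\le K$, and let $\bar A$ be the set of its bases. Lemma~\ref{lem:basic}(a,b) gives $M(A,z)\le M(\bar A,z)+K\rho(\theta)\le Ka\delta+Ka(r+\delta)$.
\end{IEEEproof}

For $0<r\le1/3$, define the acute angle $\phi=\phi(r)$ by
\[
\sin\phi=\sqrt{1+9r^2}/48 .
\]
Take orthonormal vectors $p,w$ and a three-dimensional subspace orthogonal to both. In this subspace, let $t_1,\dots,t_4$ be the vertices of a regular tetrahedron centered at $0$ with $|t_i|=3$. The tetrahedron contains the unit ball of the subspace. For $y$ in the tetrahedron, write $[y]=p+r(y+w\sin\phi)$. Define the \emph{interpolation cost}
\begin{equation}\label{eq:delta}
\Delta(r)=\E_x\,\Hh\bigl([x\cos\phi]\ \big|\ [t_1],\dots,[t_4]\bigr),
\end{equation}
where $x$ is uniform on the unit sphere of the subspace. By invariance, $\Delta$ depends only on $r$.

\begin{lemma}[Flattening]\label{lem:flat}
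Let $Q=48^2$. For $0<r\le1/3$ and $K\le N-4$,
\begin{equation}
F(r,K)\le3F(r/48,8K)+6KQ\,\Delta(r).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $A$ have slope $r$ along $z$, with $|A|\le K$, and put $M=M(A,z)$. Choose a four-dimensional subspace $\mathcal U$ that contains $z$ and is orthogonal to all bases of $A$. For a unit vector $u\in\mathcal U$, let $A(u)$ be obtained by replacing each point $p\pm rz$ by $p\pm ru$, and put $\mu(u)=\Pi_{A(u)}\zeta_u$. Invariance and Lemma~\ref{lem:basic}(c) give
\begin{equation}\label{eq:mu}
\|\mu(u)\|^2=M,\qquad\langle\mu(u),\zeta_w\rangle=M\langle u,w\rangle\quad(w\in\mathcal U).
\end{equation}

\emph{An estimator from two close parallels.} Let $w$ be uniform on the unit sphere of $\mathcal U$. Given $w$, let $x$ be uniform on the unit sphere of $\mathcal U\cap w^\perp$. Put
\[
\eta(w,x)=\frac{\mu(x\cos\phi+w\sin\phi)-\mu(x\cos\phi-w\sin\phi)}{2\sin\phi}.
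\]
By~\eqref{eq:mu}, $\langle\eta(w,x),\zeta_w\rangle=M$ and $\|\eta(w,x)\|^2\le M/\sin^2\phi\le QM$.

Averaging over $x$ removes the large factor $Q$. On the unit sphere of $\RR^4$, taking the mean over the points at angle $\vartheta$ from $w$ multiplies the spherical harmonics of degree $l$ by $\sin((l+1)\vartheta)/((l+1)\sin\vartheta)$~\cite[Ch.~2]{daixu}. Here $\vartheta=\pi/2\mp\phi$. The map $\mu\mapsto\E_x\eta$ thus multiplies degree $l$ by a number of absolute value
\[
\frac{\bigl|\cos\bigl((l+1)\pi/2\bigr)\sin\bigl((l+1)\phi\bigr)\bigr|}{(l+1)\sin\phi\cos\phi}\le\frac1{\cos\phi}\le\sqrt2 .
\]
Parseval's identity, applied to each coordinate of $\mu$ in the Hilbert space, gives $\E_w\|\E_x\eta(w,x)\|^2\le2M$.

Given $w$, draw $Q$ independent copies $x_1,\dots,x_Q$ of $x$, and let $\bar\eta=\frac1Q\sum_i\eta(w,x_i)$. Then $\langle\bar\eta,\zeta_w\rangle=M$ and $\E\|\bar\eta\|^2\le2M+M$. The vector $\bar\eta$ lies in the range of $\Pi_{A^*}$, where
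\[
A^*=\bigcup_{i\le Q}\ \bigcup_\pm A(x_i\cos\phi\pm w\sin\phi).
\]
Every $\xi$ in this range satisfies $M(A^*,w)\ge2\langle\xi,\zeta_w\rangle-\|\xi\|^2$. With $\xi=\bar\eta/3$ we obtain
\begin{equation}\label{eq:third}
\E\,M(A^*,w)\ge M/3 .
\end{equation}

\emph{Passing to the corners.} Place a tetrahedron $t_1,\dots,t_4$ as above in $\mathcal U\cap w^\perp$, independently of the $x_i$ given $w$. Let $A'$ consist of the points $p+r(t_i\pm w\sin\phi)$, for all bases $p$ of $A$, all $i\le4$ and both signs. Then $|A'|\le8K$. Since $|p+rt_i|=\sqrt{1+9r^2}$, the set $A'$ has slope $r/48$ along $w$.

Each of the at most $2KQ$ points of $A^*$ has the form $p+r(x\cos\phi\pm w\sin\phi)$, with $x$ uniform given $w$. Its expected conditional entropy given the four corners with the same base and sign is $\Delta(r)$. Hence $\E\,\Hh(A^*|A')\le2KQ\Delta(r)$. Lemma~\ref{lem:basic}(a) now gives
\[
\E\,M(A^*,w)\le F(r/48,8K)+2KQ\Delta(r).
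\]
Combine this with~\eqref{eq:third} and take the supremum over $A$ and $z$.
\end{IEEEproof}

\subsection{Summing over scales}

\begin{lemma}\label{lem:slack}
$\displaystyle\int_\delta^{1/3}\Delta(r)\,\frac{dr}{r^2}\le Ca$.
\end{lemma}

\begin{IEEEproof}
For any three points $u,v,v'$, the chain rule gives
\begin{equation}\label{eq:three}
\Hh(u|v,v')=\Hh(u|v)+\Hh(v'|u,v)-\Hh(v'|v)\le\Hh(u|v)+\Hh(v'|u)-\Hh(v'|v).
\end{equation}
Fix $x$ in~\eqref{eq:delta}, and let $\phi_0=\arcsin(1/48)$. The point $x\cos\phi_0$ lies in the tetrahedron. There are therefore points $y_1=t_1$, $y_2$, $y_3$, $y_4=x\cos\phi_0$ such that $y_i$ lies on the segment from $y_{i-1}$ to $t_i$ for $i=2,3,4$. Put $\alpha_i=|y_i-y_{i-1}|$ and $\beta_i=|t_i-y_i|$. These numbers do not depend on $r$, and $\alpha_i+\beta_i\le\sqrt{24}<5$.

For $y,y'$ in the tetrahedron, the angle between $[y]$ and $[y']$ is $r|y-y'|+O(r^3)$. Indeed, both points lie within distance $4r$ of $p$ in the tangent hyperplane at $p$. There, radial projection maps segments to arcs of great circles and multiplies lengths by a factor between $(1+16r^2)^{-1}$ and $1$. Also $\cos\phi=\cos\phi_0+O(r^2)$, so $[x\cos\phi]$ and $[y_4]$ are at angle $O(r^3)$. Reveal $[y_2]$, $[y_3]$, $[y_4]$ and $[x\cos\phi]$ in turn. By~\eqref{eq:three} and~\eqref{eq:lip},
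\begin{equation}\label{eq:defect}
\Hh\bigl([x\cos\phi]\,\big|\,[t_1],\dots,[t_4]\bigr)\le\sum_{i=2}^4\Bigl(\rho(\alpha_ir)+\rho(\beta_ir)-\rho\bigl((\alpha_i+\beta_i)r\bigr)\Bigr)+Ca(r^3+\delta).
\end{equation}

Let $I_0=\int_\delta^{1/3}\rho(\theta)\theta^{-2}d\theta$. For $0<\alpha\le5$,
\begin{equation}\label{eq:scale}
\int_\delta^{1/3}\rho(\alpha r)\,\frac{dr}{r^2}=\alpha\int_{\alpha\delta}^{\alpha/3}\rho(\theta)\,\frac{d\theta}{\theta^2}=\alpha I_0+O(a).
\end{equation}
To justify the last equality, note that $0\le\rho(\theta)\le a(\theta+\delta)$. Moving either endpoint therefore changes the middle expression by at most $a(\alpha|\ln\alpha|+|1-\alpha|)$. The resulting estimate is trivially true for $\alpha=0$ as well.

Integrate~\eqref{eq:defect} against $dr/r^2$. By~\eqref{eq:scale}, the multiples of $I_0$ cancel. What remains is $O(a)$, uniformly in $x$. Averaging over $x$ proves the lemma.
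\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ineq}]
Put $\Lambda=\ln(1/\delta)$, and let $J$ be the largest integer with $48^J\le\delta^{-1/2}$. For $r\in[\sqrt\delta,1/3]$, put $r_j=48^{-j}r$ and $K_j=2\cdot8^j$. If $\delta_0$ is small enough, then $r_j\ge\delta$ and $K_j\le2\delta^{-1/2}\le N/2\le N-4$ for all $j\le J$.

Apply Lemma~\ref{lem:flat} $J$ times:
\[
F(r,2)\le3^JF(r_J,K_J)+12Q\sum_{j<J}24^j\Delta(r_j).
\]
Divide by $r$, and use~\eqref{eq:end} and $24^j/r=2^{-j}/r_j$. This gives
\begin{equation}\label{eq:unrolled}
\frac{F(r,2)}r\le6a\,2^{-J}+12Q\sum_{j<J}2^{-j}\,\frac{\Delta(r_j)}{r_j}.
\end{equation}
Since $2^{-J}$ is at most twice a fixed positive power of $\delta$, the first term is $O(a/\Lambda)$. By Lemma~\ref{lem:slack} and $\Delta\ge0$, each function $\Delta(r_j)/r_j$ has integral at most $Ca$ against $dr/r$ on $[\sqrt\delta,1/3]$. This interval has measure at least $\Lambda/4$. Hence some $r$ in it satisfies
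\[
F(r,2)\le Car/\Lambda .
\]
For this $r$, inequality~\eqref{eq:start} gives $m\le Ca/\sqrt\Lambda$. The constant does not depend on $T$, so Lemma~\ref{lem:basic}(d) yields $\iota\le Ca/\sqrt\Lambda$, which is the claim.
\end{IEEEproof}

\section{Consequences for separate quantization and for codes with drift}\label{sec:cons}

\subsection{Two separately quantized Gaussian sources}
When each state depends only on its own source, one pair of neighbors is enough to force the rate $\Psi(\eps)$.

\begin{theorem}\label{th:pair}
Let $\Xv^n_{(1)}$ and $\Xv^n_{(2)}$ consist of i.i.d.\ jointly Gaussian pairs with zero means, unit variances and correlation $1-\eps$, where $\eps>0$ is below an absolute constant.

(i) For every $n$ and all finite-valued Borel functions $U=f(\Xv^n_{(1)})$ and $V=g(\Xv^n_{(2)})$,
\begin{equation}\label{eq:pair}
H(U|V)+H(V|U)\ge c\,\Psi(\eps)\max\{H(U),H(V)\}.
\end{equation}

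(ii) For some $n=O(\ln(1/\eps))$ and some $f=g$ with finite range, $H(U)>n$ and $H(U|V)=H(V|U)\le C\Psi(\eps)H(U)$.

(iii) Let $I^*(R)$ be the supremum of $I(U;V)/n$ over all $n$ and all $f,g$ with at most $e^{nR}$ values. Uniformly in $0<R\le1$,
\begin{equation}
R-I^*(R)=\Theta\bigl(R\,\Psi(\eps)\bigr).
\end{equation}
\end{theorem}

\textit{Remark:} Part (iii) concerns the multi-letter problem of~\cite{han,ppm}, with no restriction to memoryless test channels.

\begin{IEEEproof}
(i) Put $\delta=\arccos(1-\eps)=\Theta(\sqrt\eps)$ and $W_v=f(Z_v)$. If $v$ and $v'$ are within angle $\delta$, some unit vector $w$ is at angle exactly $\delta$ from both. To find it, move from their midpoint in a direction orthogonal to them. Then
\[
H(W_v|W_{v'})\le H\bigl(f(Z_v)|g(Z_w)\bigr)+H\bigl(g(Z_w)|f(Z_{v'})\bigr)=H(U|V)+H(V|U).
\]
Apply Theorem~\ref{th:ineq} with $\iota=h=H(U)$ and let $N\to\infty$. Then exchange $f$ and $g$.

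(ii) The sources are $(16\eps,1/8)$-close. Take $n=b=\lceil\ln(1/(16\eps))\rceil$. By~\eqref{eq:step} and~\eqref{eq:entry}, some realization of $q$ has finite entropy and conditional entropy below $17b\Psi(16\eps)$. Its distortion is at most $1/8$, so its entropy is at least $\frac b2\ln8>b$. Merging all but finitely many cells changes these entropies arbitrarily little.

(iii) By~\eqref{eq:pair},
\[
2I(U;V)=H(U)+H(V)-H(U|V)-H(V|U)\le(2-c\Psi(\eps))\,nR .
\]
In the other direction, apply the quantizer of (ii) repeatedly on a fraction of a long block, chosen so that the entropy per letter is just below $R$. Mapping the atypical output sequences to one symbol meets the cardinality constraint and changes the mutual information by $o(n)$. Hence $I^*(R)\ge(1-C\Psi(\eps))R$.
\end{IEEEproof}

\subsection{Codes with drift}
We now let the client's memory and the extracted bits depend on the route, as in~\cite{smra}. The following scheme is the cyclic refresh familiar from video coding.

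\begin{proposition}\label{prop:drift}
Let $\eps\le1/4$. For all $(\eps,D)$-close sources there is an extraction-only scheme with distortion $D$ and transmission rate at most $9\sqrt\eps$ at every step after entry, on every route. Each source is stored at rate at most $2.2$. Apart from a description of its recent route, the client keeps one quantized block, whose entropy per letter is bounded in terms of $\max_k\E X_{(k)}^2/D$.
\end{proposition}

\begin{IEEEproof}
Let $U_{(k)}$ be the integer nearest to $X_{(k)}/\sqrt D$. Split the letters into $P=\lfloor1/(2\sqrt\eps)\rfloor$ equal groups. On entry the client receives all quantized letters. At its $t$-th step, it refreshes the group numbered $t$ modulo $P$, using the old values of that group as side information.

Each old value comes from a source $j$ at most $P$ steps before the current source $k$, so $\E(X_{(k)}-X_{(j)})^2\le P^2\eps D\le D/4$. The rounding error is at most $\sqrt D/2$, so the distortion is at most $D$. Moreover, $\E|U_{(k)}-U_{(j)}|\le3/2$. Comparison with the law $2^{-|i|}/3$ on the integers gives $H(U_{(k)}|U_{(j)})\le\ln3+\frac32\ln2<2.2$. The same comparison bounds $H(U_{(k)})$.

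Apply~\eqref{eq:lossless} to each group, allowing as predecessors all sources within $P$ steps. There are finitely many decoders, so with probability tending to one they all succeed. The rate of a step is $2.2/P\le9\sqrt\eps$.
\end{IEEEproof}

\textit{Remark:} On the instances of Theorem~\ref{th:main}(ii), with fixed memory rate and large $N$, forbidding drift thus multiplies the best worst-step transmission rate by at least $c\sqrt{\ln(1/\eps)}$. On a directed path entered at its first vertex there is only one route, and the scheme above is drift-free. A converse that covers joint encoders therefore needs a graph with many routes.

\section{Conclusion}
For i.i.d.\ real sources whose neighbors differ by $\eps D$ in mean square, and clients of bounded memory rate, the worst-case rate of drift-free SMRA at distortion $D$ is of order $\sqrt{\eps\ln(1/\eps)}$ as $\eps\to0$. It is attained by quantizing each source separately in dimension about $\ln(1/\eps)$ and then applying the lossless scheme of~\cite{smra}. In the worst case, joint encoding, extra storage and re-encoding at the server improve it by at most a constant factor. The same order governs how nearly two parties can agree on a description of highly correlated Gaussian data. Two questions remain open: the sharp constant in~\eqref{eq:pair}, and the smallest dimension $N$ at which joint encoding loses its advantage.

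\end{document}
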